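# A Short Proof of the Fluid-Model IFR Threshold Correction for Exclusive Batching

Claude

*Autonomous unpublished manuscript*

## Abstract

Under exclusive batching (EB), a large language model (LLM) server decodes until a fraction $\theta$ of its slots is idle and then refills them. Zhang et al. (2026) study the best $\theta$ in a fluid model with completion hazard $p_0+\eta t$, where $t$ is counted from the start of each decode phase. Their main theorem states that $\theta^*=\theta_0+\Delta\theta+O(\eta^2)$, with an explicit correction $\Delta\theta>0$. We give a short, self-contained proof in the same model. A single exact identity replaces their expansions of the phase length and the cumulative batch size, their use of the implicit function theorem, and their separate positivity argument. The proof also shows that, for every $\eta>0$, the optimal threshold is unique and strictly exceeds $\theta_0$, and it bounds the dependence of the remainder on the batch size.

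## 1. Introduction

An LLM server handles a request in two phases: *prefill* reads the prompt, and *decode* produces the answer one token at a time. *Exclusive batching* keeps these phases in separate batches, so the server must decide when to interrupt decoding and admit new requests. Interrupting early pays the fixed prefill cost too often, while interrupting late leaves slots empty.

Zhang et al. (2026) analyze this trade-off in a fluid model whose hazard clock restarts with each decode phase. They first find the optimal threshold $\theta_0$ for a constant failure rate (CFR). Their Theorem 3.2 then gives its first-order shift under a linearly increasing failure rate (IFR). The proof expands each part of the cycle time in the hazard slope $\eta$, differentiates the result, and applies the implicit function theorem. The sign of the shift and the optimality of the perturbed point are checked afterwards.

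Much of this work can be avoided, because the optimal threshold depends only on the fixed prefill cost and the *second derivative* of the cycle time. The cycle time contains a Gaussian integral, but its second derivative is elementary. It equals its CFR value times an explicit weight $w<1$, and every part of the theorem can be read from this weight.

Within that fluid model, we contribute the following:

- **A simpler proof.** We derive the full theorem, including the CFR base case, by one-variable calculus. No result of Zhang et al. is assumed.
- **Conclusions for every slope.** The same steps show that the exact maximizer is unique and larger than $\theta_0$ for all $\eta>0$.
- **A remainder that tracks the batch size.** We bound the error by a constant times $(1+\rho)^2\eta^2/p_0^4$, where $\rho$ is the ratio of per-token to fixed decode cost in a full batch. The constant depends only on $\theta_0$.

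## 2. Related Work

**Exclusive Batching.** The model, the equation for $\theta_0$, and the formula for $\Delta\theta$ are due to Zhang et al. (2026). Their Appendix C is the only earlier proof of the theorem known to us. They also use the differentiation rule $(\mathcal T-\theta\mathcal T')'=-\theta\mathcal T''$ for the cycle time $\mathcal T$. They evaluate it at $\eta=0$, whereas we integrate it at arbitrary $\eta$. Pang et al. (2025) give an earlier heuristic for choosing between prefill and decode by comparing their costs.

**Marginal Cost Analysis.** Optimizing a cycle average through its marginal cost is classical in maintenance theory (Barlow & Hunter, 1960; Berg, 1980). Our optimality condition has the same form as the one for periodic replacement with minimal repair. Our uniqueness step is the standard argument for a marginal cost that falls and then rises; see Frenk et al. (1997). We include its short proof.

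**Optimal Foraging.** The same ratio problem underlies the marginal value theorem of Charnov (1976). Calcagno et al. (2014) derive general sensitivity formulas for its optimum.

The marginal-cost method is therefore borrowed. What we add is the factored weight $w$ for the batching problem and the resulting direct comparison of $\theta^*$ with $\theta_0$.

## 3. Fluid Model for Exclusive Batching

### 3.1. Problem Formulation

**System Model.** A backlogged server begins each decode phase with $N$ active requests. After $t$ iterations of that phase, requests finish at rate $h(t)=p_0+\eta t$, where $p_0>0$ and $\eta\ge0$. The fluid batch size solves $\dot n=-hn$, so
$$
n(t)=N\exp\left(-p_0t-\eta t^2/2\right).
$$
With threshold $\theta\in(0,1)$, the phase ends at the time $T(\theta)$ determined by $n(T(\theta))=N(1-\theta)$.

**Timing Model.** A decode iteration on $n$ requests takes time $\alpha_d+\beta_dn$. Refilling $N\theta$ slots with prompts of mean length $\mu_L$ takes time $\alpha_p+\beta_pN\mu_L\theta$. Throughout, $\alpha_p,\alpha_d>0$ and $\beta_p,\beta_d,\mu_L\ge0$. One cycle thus lasts
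$$
\mathcal T(\theta)=\alpha_p+\beta_pN\mu_L\theta+\int_0^{T(\theta)}\bigl(\alpha_d+\beta_dn(t)\bigr)\,dt. \tag{1}
$$

**Throughput Optimization Problem.** For fixed $N$, we maximize the throughput per slot, $R(\theta)=\theta/\mathcal T(\theta)$, over $\theta\in(0,1)$. We use three dimensionless parameters:
$$
\gamma=\frac{p_0\alpha_p}{\alpha_d},\qquad \rho=\frac{\beta_dN}{\alpha_d},\qquad \varepsilon=\frac{\eta}{p_0^2}.
$$

**Scope.** This is the model in which Zhang et al. (2026, Appendix C) prove their theorem. Neither their proof nor ours treats the finite stochastic IFR system, or a model in which unfinished requests keep their ages from one phase to the next.

### 3.2. Optimal Switching Threshold

#### 3.2.1. Base Threshold Under CFR

Let $\psi(x)=x/(1-x)^2$. The function
$$
\Psi(\theta)=\int_0^\theta\psi(x)\,dx=\frac{\theta}{1-\theta}+\ln(1-\theta)
$$
increases strictly from $0$ to $\infty$ on $[0,1)$. Define $\theta_0\in(0,1)$ and $\zeta$ by
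$$
\Psi(\theta_0)=\gamma,\qquad \zeta=-\ln(1-\theta_0). \tag{2}
$$
Both depend only on $\gamma$.

**Proposition 3.1** (Base Threshold; Zhang et al., 2026). *In the fluid model of Section 3.1 with $\eta=0$, the unique maximizer of $R$ is $\theta_0$.* (Proof in Appendix A.)

#### 3.2.2. Extension to IFR

**Theorem 3.2** (IFR Threshold Correction). *In the fluid model of Section 3.1, for every $\eta>0$, the throughput $R$ has a unique maximizer $\theta^*$, and $\theta^*>\theta_0$. The quantity*
$$
\Delta\theta=\frac{\eta(1-\theta_0)^2}{p_0^2\,\theta_0}
\left[\zeta\left(\frac{\theta_0}{1-\theta_0}-\frac{\zeta}{2}\right)+\frac{\beta_dN}{\alpha_d}(\zeta-\theta_0)\right] \tag{3}
$$
*is positive, and there is a constant $C_\gamma$, depending only on $\gamma$, such that*
$$
|\theta^*-\theta_0-\Delta\theta|\le C_\gamma\,(1+\rho)^2\,\eta^2/p_0^4. \tag{4}
$$
*In particular, $\theta^*=\theta_0+\Delta\theta+O(\eta^2)$ when the other parameters are fixed.* (Proof in Appendix A.)

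The final expansion and the inequality $\Delta\theta>0$ together make up Theorem 3.2 of Zhang et al. (2026). Our proof rests on the exact identity
$$
\int_{\theta_0}^{\theta^*}\psi\,dx=\int_0^{\theta^*}\psi\,(1-w)\,dx, \tag{5}
$$
where $w$ is the ratio of $\mathcal T''$ to its CFR value. Since $w<1$, the threshold moves up. Since $1-w$ is of order $\eta$, linearizing (5) gives the size of the move.

## 4. Comparison with the Original Proof

Table 1 lists how the two arguments handle each task. The main saving comes from differentiating (1) before approximating anything, which removes the integral with a moving endpoint. Keeping $\Delta\theta$ as an integral until the last step then makes its sign evident.

*Table 1. Steps in the two proofs.*

| Task | Zhang et al. (2026), Appendices B and C | Appendix A below |
|---|---|---|
| Phase length | Solve a quadratic and expand its root | Only $T'$ is used |
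| Cumulative batch size | Expand the integrand and endpoint, then integrate by parts twice | Not computed |
| First-order shift | Assemble and differentiate the perturbed cycle time, then apply the implicit function theorem | Linearize (5) and check one antiderivative |
| $\Delta\theta>0$ | Prove a separate inequality for each term of (3) | The integrand is positive |
| Optimality | Treat CFR, then use continuity and boundary behavior for small $\eta$ | One sign argument for all $\eta\ge0$ |

## 5. Conclusion

In the fluid model with a linear hazard that restarts each phase, IFR enters the optimality condition through a single weight $w$. The sign pattern of $w$ gives uniqueness, the bound $w<1$ gives later switching, and the linear term of $w$ gives the correction of Zhang et al. A model that carries request ages across phases requires a separate analysis.

## References

Barlow, R. and Hunter, L. Optimum preventive maintenance policies. *Operations Research*, 8(1):90–100, 1960.

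Berg, M. A marginal cost analysis for preventive replacement policies. *European Journal of Operational Research*, 4(2):136–142, 1980.

Calcagno, V., Mailleret, L., Wajnberg, É., and Grognard, F. How optimal foragers should respond to habitat changes: a reanalysis of the Marginal Value Theorem. *Journal of Mathematical Biology*, 69:1237–1265, 2014.

Charnov, E. L. Optimal foraging, the marginal value theorem. *Theoretical Population Biology*, 9(2):129–136, 1976.

Frenk, J. B. G., Dekker, R., and Kleijn, M. J. On the marginal cost approach in maintenance. *Journal of Optimization Theory and Applications*, 94(3):771–781, 1997.

Pang, B. et al. Hybrid offline-online scheduling method for large language model inference optimization. arXiv:2502.15763, 2025.

Zhang, W., Nie, Y., Pang, B., Ma, G., and Wu, S. Threshold-based exclusive batching for LLM inference. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026. arXiv:2606.00516.

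## A. Proof of Proposition 3.1 and Theorem 3.2

We first locate the maximizer exactly for every $\eta\ge0$, and then compare it with $\theta_0$. For $x\in[0,1)$, write
$$
z=-\ln(1-x),\qquad b=1+\rho(1-x),\qquad v=(1+2\varepsilon z)^{-1/2}.
$$

### A.1. Derivative of the Throughput

The phase length $T=T(x)$ satisfies $p_0T+\eta T^2/2=z$. Hence $h(T)^2=p_0^2+2\eta z$, that is, $h(T)=p_0/v$. Differentiating the same relation gives $h(T)\,T'=1/(1-x)$. By (1),
$$
\mathcal T'(x)=\beta_pN\mu_L+\frac{\alpha_d}{p_0}\left(\frac1{1-x}+\rho\right)v .
$$
Since $v'=-\varepsilon v^3/(1-x)$, a second differentiation gives
$$
x\,\mathcal T''(x)=\frac{\alpha_d}{p_0}\,\psi\,w,\qquad w:=v\,(1-\varepsilon bv^2). \tag{6}
$$
The function $\mathcal T-\theta\mathcal T'$ equals $\alpha_p$ at $\theta=0$ and has derivative $-\theta\mathcal T''$. Therefore
$$
\mathcal T^2R'=\mathcal T-\theta\mathcal T'=\frac{\alpha_d}{p_0}\bigl(\gamma-G(\theta)\bigr),\qquad G(\theta):=\int_0^\theta\psi\,w\,dx. \tag{7}
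$$

### A.2. Existence and Uniqueness

The function $R$ is positive and continuous on $(0,1)$. It tends to $0$ at both ends, because $\mathcal T\ge\alpha_p+\alpha_dT$ and $T(\theta)\to\infty$ as $\theta\to1$. So $R$ has a maximizer $\theta^*$, and $G(\theta^*)=\gamma$ by (7).

Both $b$ and $v$ are positive and nonincreasing, so by (6), once $w$ is positive it stays positive. Since $\gamma>0$, this has already happened before any root of $G=\gamma$. Thus $G$ increases strictly from any such root onward. The root is therefore unique, and so is the maximizer. As $G(0)=0$, we also have $G<\gamma$ on $[0,\theta^*)$.

If $\eta=0$, then $w=1$ and $G=\Psi$, so $\theta^*=\theta_0$. This proves Proposition 3.1. $\square$

### A.3. Comparison with the Base Threshold

Now let $\eta>0$. Since $\Psi(\theta_0)=\gamma=G(\theta^*)$,
$$
\int_{\theta_0}^{\theta^*}\psi\,dx=\Psi(\theta^*)-G(\theta^*)=\int_0^{\theta^*}\psi\,(1-w)\,dx,
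$$
which is (5). By (6), $w<v\le1$. The right side is therefore positive, and $\theta^*>\theta_0$.

**Linearization.** Put $\sigma=(1+\rho)\varepsilon$ and $\theta_1=(1+\theta_0)/2$. All implied constants below depend only on $\gamma$. Assume for now that $\sigma\le\sigma_0$, where $\sigma_0>0$ is sufficiently small in terms of $\gamma$.

On $[0,\theta_1]$ we have $z=O(1)$ and $\varepsilon\le\varepsilon b\le\sigma$. Hence $v=1-\varepsilon z+O(\sigma^2)$ and $v^3=1+O(\sigma)$, so uniformly on this interval,
$$
1-w=1-v+\varepsilon bv^3=\varepsilon(z+b)+O(\sigma^2)=O(\sigma). \tag{8}
$$
It follows that $G(\theta_1)=\Psi(\theta_1)+O(\sigma)>\gamma$, so $\theta^*<\theta_1$ by A.2.

By (8), the right side of (5) is now $O(\sigma)$. The left side is at least $\psi(\theta_0)(\theta^*-\theta_0)$, because $\psi$ is increasing. Thus $\theta^*-\theta_0=O(\sigma)$.

We may therefore replace $\psi$ by $\psi(\theta_0)$ on the left of (5), and the upper limit $\theta^*$ by $\theta_0$ on the right. Each replacement discards the integral of an $O(\sigma)$ function over an interval of length $O(\sigma)$. Using (8), we obtain
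$$
\theta^*-\theta_0=\frac{\varepsilon}{\psi(\theta_0)}\int_0^{\theta_0}\psi\,(z+b)\,dx+O(\sigma^2). \tag{9}
$$

### A.4. Closed Form and Positivity

Since $z'=1/(1-x)$,
$$
\frac{d}{dx}\left[z\left(\frac{x}{1-x}-\frac z2\right)+\rho(z-x)\right]
=\frac{x+z}{(1-x)^2}-\frac{z}{1-x}+\frac{\rho x}{1-x}
=\psi\,(z+b).
$$
The bracket vanishes at $x=0$ and equals the bracket in (3) at $x=\theta_0$. So the main term of (9) is exactly $\Delta\theta$. This integral formula for $\Delta\theta$ holds for every $\eta>0$, and its integrand is positive, so $0<\Delta\theta=O(\sigma)$.

Equation (9) is thus the bound (4) for $\sigma\le\sigma_0$. For $\sigma>\sigma_0$, the left side of (4) is at most $1+\Delta\theta=O(\sigma^2)$, so (4) holds there too. Theorem 3.2 follows. $\square$
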